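\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\In}{\Sigma^{\mathrm I}}
\newcommand{\Out}{\Sigma^{\mathrm O}}
\newcommand{\Dist}{\mathit{Dist}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\gap}{\mathit{gap}}
\newcommand{\dlin}{d^{\mathrm{lin}}}
\newcommand{\drel}{d^{\mathrm{rel}}}
\newcommand{\dbis}{d^{\mathrm{bis}}}
\newcommand{\pmin}{p_{\min}}

\begin{document}
\title{Polynomial-Time Active Learning of Markov Decision Processes with Hidden State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Polynomial-Time Active Learning of MDPs}
\institute{}
\maketitle

\begin{abstract}
Angluin's algorithm learns every finite automaton in polynomial time. Its known counterparts for stochastic systems converge only in the limit, need well-separated states, or return predictors that are not Markov models. We show that every finite Markov decision process (MDP), including those with hidden state, can be learned in polynomial time if the learner may save and resume the state of the system without seeing it. This is the testing model of Larsen and Skou. For a target with $n$ states, the learner asks at most $n$ equivalence queries and returns an MDP with at most $n$ states that is close to the target under every test of a given size. For a fixed distribution of tests, no equivalence queries are needed. In particular, all hidden Markov models are properly learnable in this model.

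For deterministic MDPs, we also obtain relative error bounds for unbounded $\omega$-regular properties, and a learner that needs neither saved states nor a teacher when every state has a likely access trace. No result assumes that states are distinguishable. Finally, we show that general MDPs cannot be learned in the bisimilarity distance with polynomially many test steps.
\end{abstract}

\section{Introduction}

Model checking needs a model, and for many systems none is available. Active automata learning builds one by experimenting on the system under learning (SUL). Its foundation is Angluin's $L^*$ algorithm~\cite{Ang87}, which has three strengths: it applies to every finite automaton, it runs in polynomial time, and it returns an automaton no larger than the target.

Tappler, Aichernig, Bacci, Eichlseder and Larsen~\cite{TAB19} carried $L^*$ over to Markov decision processes (MDPs). They treat deterministic MDPs, where the observed trace determines the state, and prove convergence in the limit. They leave open a probably approximately correct (PAC) analysis, together with the choice of a distance that suits verification. The polynomial bounds known for stochastic systems give up at least one of the three strengths. Most depend on how well the states can be distinguished~\cite{CT04,HKZ12,RD21}. The algorithm of Liu and Moitra~\cite{LM25} avoids this by using conditional samples, but it treats systems without inputs, and it returns a sampling procedure rather than a Markov model.

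Here, we prove an analogue of Angluin's theorem for all finite MDPs. This class includes partially observable MDPs and hidden Markov models (HMMs). We use the testing model of Larsen and Skou~\cite{LS91}, in which a tester can copy the current state and continue from it several times, but cannot inspect it. For software, this amounts to resuming a checkpoint with fresh random numbers. Some ability beyond ordinary runs is needed, because learning from runs alone is as hard as learning parity with noise~\cite{KMR94}. Our results are the following.
\begin{enumerate}
\item Every MDP with $n$ states can be learned in polynomial time, with at most $n$ equivalence queries, as an MDP with at most $n$ states. The error is the total variation distance under all adaptive tests with $k$ steps. For a fixed distribution of tests, the learner needs no teacher (Theorem~\ref{thm:main}).
\item For deterministic MDPs with a known least transition probability, single traces suffice as counterexamples. The learned model then preserves the optimal probabilities of unbounded $\omega$-regular properties up to a relative error (Theorem~\ref{thm:omega}).
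\item If every state of a deterministic MDP has an access trace of probability at least $\rho$, then ordinary runs suffice to learn it for all schedulers, in time polynomial in $1/\rho$. This uses the interface of~\cite{TAB19} and no teacher (Theorem~\ref{thm:plain}).
\item The discounted bisimilarity distance, used for evaluation in~\cite{TAB19}, admits no polynomial PAC bound for general MDPs, even with copies (Theorem~\ref{thm:lower}).
\end{enumerate}

The first result is the main one. Its difficulty is that a counterexample only names a test under which two distributions on exponentially many outcomes differ. It does not say how they differ. We show that the discrepancy can always be traced to one saved state, which a short experiment separates from its representative in the hypothesis. The experiment is a likelihood ratio between the hypothesis and a variant of it with one step re-estimated. It never calls earlier experiments, so costs do not compound as learning proceeds.

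Section~\ref{sec:pre} fixes the model. Section~\ref{sec:exact} analyses counterexamples assuming that states can be classified exactly, and Sect.~\ref{sec:sampling} removes this assumption. Deterministic MDPs are the subject of Sect.~\ref{sec:det}, and Sect.~\ref{sec:limits} contains the lower bound. Related work and conclusions follow in Sects.~\ref{sec:related} and~\ref{sec:concl}.

\section{Preliminaries}\label{sec:pre}

\paragraph{Notation \& Auxiliary Facts.}
$\Dist(X)$ is the set of distributions on a finite set $X$, and $\mu(f)$ is the mean of a function $f$ under $\mu$. We write $\TV$ for total variation distance and $\KL$ for relative entropy with natural logarithms. We use Hoeffding's inequality, Pinsker's inequality $2\,\TV^2\le\KL$, and the chain rule, convexity and data processing inequality for $\KL$~\cite{CoT06}. If $\hat\mu$ is the empirical distribution of $N$ independent samples from $\mu$ and $|X|\le z$, then
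\begin{equation}\label{eq:emp}
\E\,\TV(\hat\mu,\mu)\le\tfrac12\sqrt{z/N},\qquad
\Pr[\TV(\hat\mu,\mu)>\gamma]\le 2^z\exp(-2N\gamma^2).
\end{equation}
The first bound follows from Cauchy--Schwarz, and the second from Hoeffding's inequality applied to every subset of $X$.

\begin{lemma}\label{lem:rev}
If $\nu(x)\ge\exp(-B)$ for all $x\in X$, then $\KL(\mu\|\nu)\le(1+B)\,\TV(\mu,\nu)$.
\end{lemma}
\begin{proof}
Let $u_x=\mu(x)/\nu(x)\le\exp(B)$, so that $\KL(\mu\|\nu)=\sum_x\nu(x)\,u_x\ln u_x$. Terms with $u_x\le1$ are at most zero. For the others, $u_x\ln u_x\le(1+B)(u_x-1)$ by the mean value theorem. \qed
\end{proof}

\subsubsection{Markov Decision Processes.}
\begin{definition}[MDP]
An MDP is a tuple $\cM=\langle Q,\In,\Out,q_0,\delta\rangle$ with finite sets of states, inputs and outputs, an initial state $q_0$, and a transition function $\delta:Q\times\In\to\Dist(\Out\times Q)$. It is \emph{deterministic} if, for all $q,i,o$, at most one $q'$ has $\delta(q,i)(o,q')>0$.
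\end{definition}
Only inputs and outputs are visible. An MDP with one input is an HMM with outputs on its transitions. The \emph{state-labelled} MDPs of~\cite{TAB19} are the special case in which each output is a label $L(q')$ of the state entered.

\subsubsection{Execution.}
The learner accesses the SUL through \emph{handles}. A handle holds a state, which cannot be read or compared with the state of another handle. There are two operations.
\begin{description}
\item[reset] returns a handle holding $q_0$.
\item[step] takes an input $i$ and a handle $x$ holding some $q$. It draws $(o,q')$ from $\delta(q,i)$ with fresh randomness and returns $o$ and a new handle holding $q'$. The handle $x$ remains usable.
\end{description}
A function of states applied to a handle means its value on the state held. An \emph{ordinary run} uses each handle at most once.

\begin{definition}[Strategy]
A \emph{strategy} of size $k$ is a map $\sigma$ that assigns to every output word of length $t<k$ a pair $(p,i)\in\{0,\dots,t\}\times\In$. To execute it, set $x_0=\mathbf{reset}$, and for $t=1,\dots,k$ set
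\[
(o_t,x_t)=\mathbf{step}(x_p,i),\quad\text{where }(p,i)=\sigma(o_1\cdots o_{t-1}).
\]
The distribution of $o_1\cdots o_k$ is $\cM^\sigma$. A \emph{scheduler} is a strategy that always continues from the latest handle. A \emph{profile} is a distribution over strategies of size $k$.
\end{definition}
Single strategies and randomised schedulers are examples of profiles. A profile is given by a sampler that returns strategies as programs. We count sampling a strategy, or evaluating it on a word, as one operation.

\begin{definition}[Testing Distance]
For a profile $\cD$, let
\[
d_\cD(\cM,\cH)=\E_{\sigma\sim\cD}\,\TV(\cM^\sigma,\cH^\sigma).
\]
Let $d_k(\cM,\cH)$ be the maximum of $\TV(\cM^\sigma,\cH^\sigma)$ over all strategies of size $k$, and $\dlin_k(\cM,\cH)$ the maximum over all schedulers of size $k$.
\end{definition}
If $\dlin_k(\cM,\cH)\le\varepsilon$, then every property of the first $k$ inputs and outputs has the same probability in both MDPs, up to $\varepsilon$, under every scheduler. The same follows for its maximal and minimal probability. The distance $d_k$ is finer: it vanishes for all $k$ exactly when the MDPs are probabilistically bisimilar~\cite{LS91,BMOW05}.

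\subsubsection{Active Automata Learning.}
The learner knows the alphabets, a bound $n\ge|Q|$, a size $k\ge1$, and parameters $\varepsilon,\beta\in(0,1)$. An equivalence query $\mathbf{eq}(\cH)$ presents a hypothesis MDP to a teacher. The teacher either accepts $\cH$ or returns a \emph{counterexample}, which is any profile $\cD$ with $d_\cD(\cM,\cH)>\varepsilon$. The teacher therefore sets the standard of correctness. It may insist on $d_k(\cM,\cH)\le\varepsilon$, or it may return only schedulers and accept once $\dlin_k(\cM,\cH)\le\varepsilon$.

\section{Counterexamples under Exact Classification}\label{sec:exact}

This section shows how to extract a new state from a counterexample. We assume for now that the class of a handle can be determined without error. Let $z=n|\Out|$, and fix $\gamma\in(0,1)$, $B\ge1$ and an integer $N$ with
\begin{equation}\label{eq:par}
\exp(-B)\le\gamma/z,\qquad N\ge z/\gamma^2 .
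\end{equation}

\subsubsection{Discrimination Trees.}
An \emph{experiment} is a procedure $e$ that takes a handle, performs at most $k$ steps, and returns a number in $[0,1]$. It may also use fixed handles that are stored inside it. Its expected result depends only on the state $q$ of its argument and is written $e(q)$.

\begin{definition}[Discrimination Tree]
A discrimination tree is a binary tree whose inner nodes carry pairs $(e,\theta)$ of an experiment and a threshold. Its leaves carry handles, called \emph{representatives}. They form a set $R$ that includes a handle $r_0$ holding $q_0$. The \emph{class} $\kappa(q)\in R$ of a state is the leaf reached from the root by going right if $e(q)>\theta$ and left otherwise. The tree is \emph{valid} if $\kappa(r)=r$ for all $r\in R$.
\end{definition}
The representatives of a valid tree hold different states, so $|R|\le|Q|$.

\subsubsection{Hypothesis Construction.}
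Fix a valid tree. Let $P(q,i)\in\Dist(\Out\times R)$ be the distribution of $(o,\kappa(q'))$ for $(o,q')\sim\delta(q,i)$. Given a handle $x$, we \emph{estimate} $P(x,i)$ by calling $\mathbf{step}(x,i)$ $N$ times, classifying the resulting handles, and taking the empirical distribution. To \emph{smooth} a distribution on $\Out\times R$ is to mix it with the uniform distribution, giving the latter weight $\gamma$. This moves it by at most $\gamma$ in total variation and makes all probabilities at least $\exp(-B)$.

The hypothesis is $\cH=\langle R,\In,\Out,r_0,\delta_\cH\rangle$, where $\delta_\cH(r,i)$ is an estimate of $P(r,i)$. Smoothing all its transitions gives an MDP $\cG$. We call $\cH$ \emph{accurate} if $\TV(\delta_\cH(r,i),P(r,i))\le\gamma$ for all $r$ and $i$. An accurate hypothesis can still be far from $\cM$, because states in the same class may behave differently.

\subsubsection{Probes.}
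A \emph{configuration} of length $t$ is a tuple $c=\langle\sigma;\,o_1\cdots o_t;\,x_0,\dots,x_t\rangle$ of a strategy, an output word and handles. The handles need not be those that produced the outputs. We associate three distributions with $c$, all on the words of length $k$ that extend $o_1\cdots o_t$.
\begin{itemize}
\item $\cM_c$ results from resuming $\sigma$ on the SUL from $c$.
\item $\cG_c$ results from resuming $\sigma$ in $\cG$, with the states $\kappa(x_0),\dots,\kappa(x_t)$ in place of the handles.
\item For $t<k$ and $\nu\in\Dist(\Out\times R)$, the distribution $\cG^\nu_c$ is defined like $\cG_c$, except that the output and state of step $t+1$ are drawn from $\nu$.
\end{itemize}

\begin{algorithm}[t]
\caption{Probing a profile $\cD$}\label{alg:probe}
\begin{algorithmic}[1]
\State draw $\sigma\sim\cD$, and draw $t\in\{0,\dots,k-1\}$ and $j\in\{1,\dots,k\}$ uniformly
\State execute $\sigma$ for $t$ steps, obtaining $c=\langle\sigma;o_1\cdots o_t;x_0,\dots,x_t\rangle$
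\State $\nu\gets$ a fresh smoothed estimate of $P(x_p,i)$, where $(p,i)=\sigma(o_1\cdots o_t)$
\State define $\varphi(y)=\ln\bigl(\cG^\nu_c(y)/\cG_c(y)\bigr)$
\State define $f(y)\in[0,1]$ as $(B+\varphi(y))/(2B)$, computed to within $\gamma$
\State $\bar c\gets c$
\For{$s=1,\dots,j$}\label{ln:loop}
 \If{$s>t$} extend $\bar c$ by executing step $s$ of $\sigma$ on the SUL \EndIf
 \If{$s<j$} replace the handle $x_s$ of $\bar c$ by the representative $\kappa(x_s)$ \EndIf
\EndFor
\State $x\gets$ the handle at position $j$ of $\bar c$
\State $e\gets$ ``put the argument at position $j$ of $\bar c$, resume $\sigma$ on the SUL, and apply $f$ to the complete output word''
\State \Return $(x,e)$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:probe} uses these distributions to produce a handle $x$ and an experiment $e$. Its three random choices in the first line are independent. The \emph{gap} of the probe is
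\[
\gap=e(x)-e(\kappa(x)).
\]

We check that $f$ is well defined and efficiently computable. A complete word $y=o_1\cdots o_k$ determines the move $(p_s,i_s)$ of $\sigma$ at each step $s$. With $v_s=\kappa(x_s)$ for $s\le t$, we have
\[
\cG_c(y)=\sum_{v_{t+1},\dots,v_k\in R}\ \prod_{s=t+1}^k\delta_\cG(v_{p_s},i_s)(o_s,v_s).
\]
The edges from $p_s$ to $s$ form a forest, so this sum can be evaluated from the leaves upwards in polynomial time. In $\cG^\nu_c(y)$, the factor for $s=t+1$ becomes $\nu(o_{t+1},v_{t+1})$. Both versions of this factor lie in $[\exp(-B),1]$, so $|\varphi|\le B$.

The experiment $e$ stores $\bar c$ and the tables that define $f$. Running it takes at most $k$ steps and classifies no handle. Later changes to the tree do not affect it.

\subsubsection{Correctness.}
The next theorem bounds the error of the whole hypothesis by the expected gap of a single probe.

\begin{theorem}[Localisation]\label{thm:loc}
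If the tree is valid and $\cH$ is accurate, then for every profile $\cD$,
\[
\E_{\sigma\sim\cD}\,\KL(\cM^\sigma\|\cG^\sigma)\ \le\ 2Bk^2\bigl(\E[\gap]+6\gamma\bigr).
\]
\end{theorem}

The proof has two steps. The first turns statistical distance into an advantage of the computable function $\varphi$. The second attributes this advantage to one handle.

\begin{lemma}\label{lem:kl}
With $c$ and $\varphi$ drawn as in Algorithm~\ref{alg:probe},
\[
\E_{\sigma\sim\cD}\,\KL(\cM^\sigma\|\cG^\sigma)\le k\,\E[\cM_c(\varphi)-\cG_c(\varphi)]+4kB\gamma .
\]
\end{lemma}
\begin{proof}
Let $c_t$ be the configuration after $t$ steps of $\sigma\sim\cD$ on the SUL, and let $V_t=\E\,\KL(\cM_{c_t}\|\cG_{c_t})$. Smoothing makes these numbers finite. We have $V_k=0$, and $V_0$ is the left-hand side because $\kappa(q_0)=r_0$.

Fix a configuration $c$ of length $t<k$ with next move $(p,i)$, and fix the estimate $\nu$ of $P=P(x_p,i)$. Let $c'$ be the random extension of $c$ by one step on the SUL. Let $\zeta\in\Out\times R$ consist of the new output and the class of the new handle, so that $\zeta\sim P$. The distribution $\cG_{c'}$ depends only on $\zeta$, and we write it as $\cG_\zeta$. This notation makes sense for every $\zeta\in\Out\times R$. For $P(\zeta)>0$, put $\cM_\zeta=\E[\cM_{c'}\mid\zeta]$. Then
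\[
\cM_c=\sum_\zeta P(\zeta)\,\cM_\zeta,\qquad \cG^\nu_c=\sum_\zeta\nu(\zeta)\,\cG_\zeta .
\]
Data processing and the chain rule, followed by convexity, give
\begin{align*}
\KL(\cM_c\|\cG^\nu_c)&\le\KL(P\|\nu)+\sum_\zeta P(\zeta)\,\KL(\cM_\zeta\|\cG_\zeta)\\
&\le\KL(P\|\nu)+\E_{c'}\,\KL(\cM_{c'}\|\cG_{c'}).
\end{align*}
By the definition of $\varphi$,
\[
\KL(\cM_c\|\cG_c)=\KL(\cM_c\|\cG^\nu_c)+\cM_c(\varphi),\qquad
\cG_c(\varphi)=-\KL(\cG_c\|\cG^\nu_c)\le0 .
\]
Together these yield
\[
\KL(\cM_c\|\cG_c)-\E_{c'}\,\KL(\cM_{c'}\|\cG_{c'})\le\KL(P\|\nu)+\cM_c(\varphi)-\cG_c(\varphi).
\]
By \eqref{eq:emp} and \eqref{eq:par}, $\E_\nu\TV(P,\nu)\le2\gamma$. Lemma~\ref{lem:rev} then gives $\E_\nu\KL(P\|\nu)\le2\gamma(1+B)\le4B\gamma$. Averaging over $c=c_t$ and $\nu$, we obtain
\[
V_t-V_{t+1}\le4B\gamma+\E[\cM_c(\varphi)-\cG_c(\varphi)\mid t].
\]
Summing over $t=0,\dots,k-1$ proves the claim. \qed
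\end{proof}

\begin{lemma}\label{lem:hyb}
For all $c$ and $\nu$ arising in Algorithm~\ref{alg:probe},
\[
\cM_c(f)-\cG_c(f)\le k\,\E[\gap\mid c,\nu]+2k\gamma .
\]
\end{lemma}
\begin{proof}
Consider the loop in Line~\ref{ln:loop} run for all $s=1,\dots,k$, with the replacement made in every iteration. Let $\bar c_s$ and $\bar c'_s$ be the configurations just before and just after the replacement at position $s$, and let $\bar c'_0=c$. For any configuration $\bar c$, write $F(\bar c)=\cM_{\bar c}(f)$.

Given $j=s$, the probe ends with a configuration distributed as $\bar c_s$. Its experiment then satisfies $e(x)=F(\bar c_s)$ and $e(\kappa(x))=F(\bar c'_s)$.

Next, $\E F(\bar c_s)=\E F(\bar c'_{s-1})$. For $s\le t$, the two configurations are equal. For $s>t$, the first arises from the second by one step on the SUL, which preserves the expected final value of $f$. The sum over $j$ therefore telescopes:
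\[
k\,\E[\gap\mid c,\nu]=\sum_{s=1}^k\E[F(\bar c_s)-F(\bar c'_s)]=\cM_c(f)-\E F(\bar c'_k).
\]

The configuration $\bar c'_k$ is complete, so $F(\bar c'_k)$ is the value of $f$ on its output word. Every step $s>t$ of the loop starts from a representative $r$, or from $x_0$, which holds the same state as $r_0$. It produces an output and a new representative with distribution $P(r,i)$. The process defining $\cG_c$ starts from the same representatives and uses $\delta_\cG(r,i)$ instead. By accuracy and smoothing, these two distributions are within $2\gamma$ in total variation. Coupling the processes step by step gives $\E F(\bar c'_k)\le\cG_c(f)+2k\gamma$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:loc}]
By the definition of $f$ and Lemma~\ref{lem:hyb},
\begin{align*}
\E[\cM_c(\varphi)-\cG_c(\varphi)]&\le2B\bigl(\E[\cM_c(f)-\cG_c(f)]+2\gamma\bigr)\\
&\le2Bk\,\E[\gap]+4Bk\gamma+4B\gamma .
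\end{align*}
Lemma~\ref{lem:kl} now bounds the relative entropy by $2Bk^2\,\E[\gap]+4Bk^2\gamma+8Bk\gamma$, which is at most $2Bk^2(\E[\gap]+6\gamma)$. \qed
\end{proof}

\section{Learning General MDPs by Sampling}\label{sec:sampling}

We now classify handles by sampling. This could fail for a state whose mean lies very close to a threshold. There are at most $n$ states, so a randomly placed threshold is unlikely to be close to any of them.

\subsection{Learner Implementation}

\subsubsection{Parameters.}
Let $b$ be the least positive integer for which $\gamma=2^{-b}$ and $B=b+\lceil\log_2z\rceil$ satisfy
\begin{equation}\label{eq:gamma}
20Bk^2\gamma\le\varepsilon^2 .
\end{equation}
Thus $1/\gamma$ is $k^2/\varepsilon^2$ up to a logarithmic factor. Further, let
\begin{gather*}
N=\Bigl\lceil\frac{z+\ln(4n^2|\In|/\beta)}{\gamma^2}\Bigr\rceil,\quad
N_{\mathrm{probe}}=\Bigl\lceil\frac{\ln(4n/\beta)}{\gamma}\Bigr\rceil,\quad
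J=\Bigl\lceil\frac{4n^2}{\beta}\Bigr\rceil,\quad \tau=\frac{\gamma}{3J},\\
\Lambda=n^2\bigl(n|\In|N+N_{\mathrm{probe}}(N+2k+2)\bigr),\qquad
N_{\mathrm{mean}}=\Bigl\lceil\frac{\ln(8\Lambda/\beta)}{2\tau^2}\Bigr\rceil .
\end{gather*}
These values satisfy \eqref{eq:par} and $\tau\le\gamma/12$.

\subsubsection{Learning Algorithm.}
The procedure $\textsc{Mean}(e,x)$ averages $N_{\mathrm{mean}}$ fresh runs of $e$ on $x$. The procedure $\textsc{Sift}(x)$ descends the tree, comparing $\textsc{Mean}(e,x)$ with $\theta$ at each node $(e,\theta)$. Algorithm~\ref{alg:main} uses \textsc{Sift} wherever Sect.~\ref{sec:exact} uses $\kappa$. It either works with a teacher or is given one profile $\cD$ for all rounds.

\begin{algorithm}[t]
\caption{The learner}\label{alg:main}
\begin{algorithmic}[1]
\State start with the tree whose only leaf is $r_0=\mathbf{reset}$
\For{$\mathit{round}=1,\dots,n$}
 \State construct $\cH$ and $\cG$ from fresh samples
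 \If{there is a teacher}
  \If{$\mathbf{eq}(\cH)$ accepts} \Return $\cH$ \EndIf
  \State $\cD\gets$ the counterexample
 \EndIf
 \For{$N_{\mathrm{probe}}$ repetitions}
  \State obtain $(x,e)$ from Algorithm~\ref{alg:probe}, and let $r\gets\textsc{Sift}(x)$
  \State $a\gets\textsc{Mean}(e,x)$, \ $a'\gets\textsc{Mean}(e,r)$
  \If{$a-a'\ge2\gamma$}
   \State $\theta\gets a'+\gamma/2+u\gamma/J$, with $u$ uniform in $\{0,\dots,J-1\}$
   \State replace the leaf $r$ by a node $(e,\theta)$ with left leaf $r$ and right leaf $x$
   \State go to the next round
  \EndIf
 \EndFor
 \State \Return $\cH$\label{ln:ret}
\EndFor
\State report failure
\end{algorithmic}
\end{algorithm}

\subsection{Correctness \& Complexity}

\begin{theorem}[Polynomial-Time Learning]\label{thm:main}
Let $\cM$ be any MDP with $|Q|\le n$. Algorithm~\ref{alg:main} runs in time polynomial in $n$, $|\In|$, $|\Out|$, $k$, $1/\varepsilon$ and $1/\beta$. With probability at least $1-\beta$, it returns an MDP $\cH$ with at most $|Q|$ states, and the following hold.
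\begin{enumerate}
\item[(a)] With a teacher, it asks at most $|Q|$ equivalence queries, and the teacher accepts $\cH$.
\item[(b)] Without a teacher, $d_\cD(\cM,\cH)\le\varepsilon$ for the given profile $\cD$. The smoothed hypothesis satisfies $\E_{\sigma\sim\cD}\KL(\cM^\sigma\|\cG^\sigma)<\varepsilon^2$.
\item[(c)] If $\cM$ is deterministic, then so is every hypothesis $\cH$.
\end{enumerate}
\end{theorem}

\subsubsection{Proof Structure.}
We analyse an \emph{idealised run}. In it, \textsc{Sift} still calls \textsc{Mean} at each node, but branches according to the true mean, so that it computes $\kappa$. We bound the probability of four bad events in this run. We then show that, outside these events, it succeeds and coincides with the real run.

\begin{lemma}\label{lem:good}
Whatever profiles are supplied, with probability at least $1-\beta$ none of the following occurs in the idealised run.
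\begin{enumerate}
\item[(E1)] A call of \textsc{Mean} errs by more than $\tau$.
\item[(E2)] A node $(e,\theta)$ is created with $|e(q)-\theta|\le\tau$ for some $q\in Q$.
\item[(E3)] A hypothesis is not accurate.
\item[(E4)] In a round with a valid tree, an accurate hypothesis and $\E_{\sigma\sim\cD}\KL(\cM^\sigma\|\cG^\sigma)\ge\varepsilon^2$, all $N_{\mathrm{probe}}$ probes are made and all have $\gap<3\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are at most $n$ rounds, and each starts with at most $n$ leaves. Every bound below holds conditionally on the past, including the states held by existing handles. We show that each event has probability at most $\beta/4$.

(E1) A round sifts at most $n|\In|N$ handles for the hypothesis and at most $N+2k$ handles per probe. It makes two further calls of \textsc{Mean} per probe. So there are at most $\Lambda$ calls overall. By Hoeffding's inequality, each errs with probability at most $\beta/(4\Lambda)$.

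(E2) The $J$ possible thresholds are $3\tau$ apart, so each value $e(q)$ is within $\tau$ of at most one of them. The index $u$ is drawn after $e$ is fixed. Over at most $n$ nodes, the probability is at most $n^2/J\le\beta/4$.

(E3) By \eqref{eq:emp}, the probability is at most $n^2|\In|\,2^z\exp(-2N\gamma^2)\le\beta/4$.

(E4) In such a round, Theorem~\ref{thm:loc} and \eqref{eq:gamma} give $\E[\gap]\ge10\gamma-6\gamma=4\gamma$. As $\gap\le1$, each probe has $\gap\ge3\gamma$ with probability at least $\gamma$. The probability of (E4) is thus at most $n(1-\gamma)^{N_{\mathrm{probe}}}\le\beta/4$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Give the real and the idealised run the same randomness, and assume that no bad event occurs. By (E1) and (E2), each estimate in \textsc{Sift} lies on the same side of the threshold as the true mean. Hence the two runs coincide.

The tree stays valid. Before a split, $\kappa(x)=r=\kappa(r)$. At the new node,
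\[
e(r)\le a'+\tau<\theta<a'+2\gamma-\tau\le e(x),
\]
so $r$ and $x$ reach their own leaves. The other representatives are unaffected. A valid tree has at most $|Q|$ leaves, and every round that does not return adds one. The algorithm therefore returns by round $|Q|$.

Suppose that it returns in Line~\ref{ln:ret}. A probe with $\gap\ge3\gamma$ would have given $a-a'\ge3\gamma-2\tau\ge2\gamma$ and caused a split. Since (E3) and (E4) do not occur, $\E_{\sigma\sim\cD}\KL(\cM^\sigma\|\cG^\sigma)<\varepsilon^2$. The inequalities of Pinsker and Jensen give $d_\cD(\cM,\cG)\le\varepsilon/\sqrt2$. A stepwise coupling gives $d_\cD(\cG,\cH)\le k\gamma\le\varepsilon/20$. So $d_\cD(\cM,\cH)\le\varepsilon$, which proves (b). With a teacher, this contradicts the fact that $\cD$ is a counterexample. The algorithm can then return only on acceptance, which proves (a).

If $\cM$ is deterministic, all samples from $\mathbf{step}(r,i)$ with the same output hold the same state. They receive the same class, which proves (c).

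Finally, the number of steps is $O(k\Lambda N_{\mathrm{mean}})$ in every run. Up to logarithmic factors, this is at most $n^8|\In||\Out|k^{11}\varepsilon^{-10}\beta^{-2}$. Each run of an experiment needs one evaluation of its function $f$, which takes polynomial time. \qed
\end{proof}

An MDP with one input has only one scheduler of size $k$, so part (b) has the following consequence.

\begin{corollary}[Hidden Markov Models]
From \textbf{reset} and \textbf{step} alone, every HMM with $n$ states can be learned in polynomial time as an HMM with at most $n$ states, to within $\varepsilon$ in total variation on words of length $k$.
\end{corollary}

\begin{remark}[Minimality]
An MDP and its bisimulation quotient answer all sequences of operations with the same distribution. So Theorem~\ref{thm:main} applies with $Q$ replaced by the set of bisimulation classes. Neither the running time nor the size of $\cH$ depends on the number of concrete states.
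\end{remark}

\begin{remark}[State Labels]
If $\cM$ is state-labelled and the initial label is visible, we can obtain a state-labelled $\cH$ with the same bounds. The indicator of a label is then an experiment without steps. If a handle $x$ sampled for $\cH$ has a label different from that of $\kappa(x)$, split that leaf by the indicator of $L(x)$ with threshold $1/2$, and go to the next round. The tree stays valid and gains a leaf, so the proof is unchanged.
\end{remark}

\section{Learning Deterministic MDPs}\label{sec:det}

We turn to the class studied in~\cite{TAB19}. A \emph{trace} is a word $s\in(\In\times\Out)^*$. It is \emph{observable} if its inputs produce its outputs with positive probability. In a deterministic MDP, an observable trace reaches a unique state, and we use the trace as a name for that state. We write $\cM(q,i)$ for the distribution of the next output, and $q\cdot io$ for the successor when it exists.

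A handle can now be represented by its trace $s$, and \textbf{step} by one sample from $\cM(s,i)$. For deterministic MDPs, Theorem~\ref{thm:main} therefore needs only a sampling version of the output distribution queries of~\cite{TAB19}. With one input, the conditional samples of~\cite{KKMZ23,LM25} suffice.

\subsection{Unbounded Properties}

\begin{definition}[Relative Distance]
For deterministic MDPs, $\drel(\cM,\cH)\le\varepsilon$ means that
\[
\exp(-\varepsilon)\,\cM(s,i)(o)\le\cH(s,i)(o)\le\exp(\varepsilon)\,\cM(s,i)(o)
\]
for all $i$, all $o$, and all traces $s$ observable in both. A violating triple $(s,i,o)$ is a \emph{trace counterexample}.
\end{definition}
If the condition holds, induction shows that both MDPs have the same observable traces. If it fails and both have at most $n$ states, there is a trace counterexample with $|s|<n^2$, as only the pair of states reached by $s$ matters.

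We also consider the bisimilarity distance with discount $\lambda\in(0,1]$, cf.~\cite{BBLM13}. For general MDPs, it is the least function with values in $[0,1]$ that satisfies
\[
\dbis_\lambda(q_1,q_2)=\lambda\max_i\min_\omega\E_\omega\bigl[\mathbf 1_{o_1\ne o_2}+\mathbf 1_{o_1=o_2}\,\dbis_\lambda(q_1',q_2')\bigr],
\]
where $\omega$ ranges over the couplings of $(o_1,q_1')\sim\delta(q_1,i)$ and $(o_2,q_2')\sim\delta(q_2,i)$. It is a pseudometric. The distance between two MDPs is that between their initial states.

\begin{theorem}[Unbounded Properties]\label{thm:omega}
Let $\cM$ be deterministic, with all positive transition probabilities at least $\pmin$. Suppose that the teacher accepts if $\drel(\cM,\cH)\le\varepsilon$, and otherwise returns a trace counterexample with $|s|\le\ell$. Given $\pmin$ and $\ell\ge1$, one can learn, with probability at least $1-\beta$, a deterministic $\cH$ with at most $|Q|$ states and $\drel(\cM,\cH)\le\varepsilon$. This takes at most $|Q|$ equivalence queries and time polynomial in $n$, $|\In|$, $|\Out|$, $\ell$, $1/\pmin$, $1/\varepsilon$ and $1/\beta$. For such an $\cH$:
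\begin{enumerate}
\item[(a)] For every deterministic parity automaton over $\In\times\Out$ with $m$ states, the maximal probabilities of acceptance in $\cM$ and $\cH$ differ by a factor of at most $\exp(2n^2m\varepsilon)$. So do the minimal probabilities.
\item[(b)] $\dbis_\lambda(\cM,\cH)\le\lambda\varepsilon/(1-\lambda)$ for all $\lambda<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $K=\lceil\ln(8\ell)/\pmin\rceil$ and $K'=\lceil32/(\pmin\varepsilon)^2\rceil$. Run Algorithm~\ref{alg:main} with size $k=\ell K+K'$ and accuracy $1/2$. Translate a trace counterexample $(s,i,o)$ into the following strategy. It follows $s$, retrying each step from the same handle up to $K$ times until the required output appears. If it reaches the end of $s$, it applies $i$ to the last handle $K'$ times. Dummy steps pad it to size $k$.

Assume that no bad event of Lemma~\ref{lem:good} occurs. We claim that $u=\cM(s,i)(o)$ and $u'=\cH(s,i)(o)$ differ by at least $\pmin\varepsilon/2$. If $u>0$, then $|u-u'|\ge\pmin(1-\exp(-\varepsilon))\ge\pmin\varepsilon/2$. If $u=0$, then $u'>0$. So $u'$ estimates, to within $\gamma$, the probability of an output that was actually sampled from a representative. Hence $u'\ge\pmin-\gamma\ge\pmin/2$, since $\gamma\le1/k$.

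Consider the event that the strategy reaches the end of $s$ and then sees $o$ with a frequency at distance less than $\pmin\varepsilon/4$ from $u$. In $\cM$, it fails to reach the end with probability at most $\ell(1-\pmin)^K\le1/8$. By Chebyshev's inequality, the frequency deviates from its mean by $\pmin\varepsilon/4$ or more with probability at most $1/8$. The event thus has probability at least $3/4$ in $\cM$ and at most $1/8$ in $\cH$. So the strategy is a counterexample for accuracy $1/2$, and the proof of Theorem~\ref{thm:main} applies.

(a) Form the product of $\cM$, $\cH$ and the automaton along the observable traces. It has at most $n^2m$ states. The two MDPs equip the same graph with transition probabilities that agree up to a factor $\exp(\varepsilon)$. For parity objectives in finite MDPs, the maximum and minimum are attained by memoryless deterministic schedulers~\cite{CJH04}. It suffices to compare the two Markov chains induced by any one such scheduler.

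In both chains, the probability of acceptance is that of reaching the same union of bottom strongly connected components. Let $U$ be the union of all bottom components. If the initial state lies in $U$, the two probabilities are equal. Otherwise we use the spanning forest formula~\cite[Ch.~6, Lemma~3.3]{FW}. It expresses the probability of first entering $U$ at a given state as a quotient of two sums over forests. These forests are determined by the graph, and each term is a product of one transition probability for every state outside $U$. Numerator and denominator thus each change by a factor of at most $\exp(n^2m\varepsilon)$.

(b) Let $D$ be the largest distance between states of $\cM$ and $\cH$ reached by a common trace. Their output distributions are within $1-\exp(-\varepsilon)\le\varepsilon$ in total variation. Coupling the outputs optimally gives $D\le\lambda(\varepsilon+D)$. \qed
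\end{proof}

\subsection{Learning from Ordinary Runs}

The implementation in~\cite{TAB19} returns to a state by replaying an access trace. We show that the cost of such replays is the only obstacle to efficient learning. Call $\cM$ \emph{$\rho$-accessible} if every state is reached by some trace that has probability at least $\rho$ under uniformly random inputs.

\begin{theorem}[Ordinary Runs]\label{thm:plain}
Let $\cM$ be deterministic and $\rho$-accessible. Given $\rho$, and using only ordinary runs and no teacher, one can compute a deterministic $\cH$ such that, with probability at least $1-\beta$, it has at most $|Q|$ states and $\dlin_k(\cM,\cH)\le\varepsilon$. The time is polynomial in $n$, $|\In|$, $|\Out|$, $k$, $1/\rho$, $1/\varepsilon$ and $\log(1/\beta)$.
\end{theorem}
With one input, the learner is passive: it only reads independent output words.

\subsubsection{Access Traces.}
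Removing a cycle from a trace does not lower its probability. So every state has an access trace of length less than $n$ and probability at least $\rho$. Collect the prefixes of $\lceil\rho^{-1}\ln(2n/\beta)\rceil$ random runs of length $n$. With probability at least $1-\beta/2$, they include such a trace for each state. Estimate their probabilities to within $\rho/4$ from fresh runs, and let $S$ consist of those with an estimate of at least $3\rho/4$. Then $S$ contains the empty trace and reaches every state.

Replaying the inputs of $s\in S$ reproduces $s$ with probability at least $\rho/2$. We can therefore estimate probabilities of events from $s$ to within
\[
\eta=1/\lceil22k^2|\Out|/\varepsilon\rceil
\]
in polynomial time. We make polynomially many estimates in all, each from fresh runs. We choose the sample sizes so that all are correct with probability at least $1-\beta/2$, and assume from now on that they are.

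\subsubsection{Separating Tests.}
A \emph{decision test} of depth $0$ is one of the constants $0$ and $1$. A decision test of depth $t$ is a pair $T=(i,(T_o)_{o\in\Out})$ with each $T_o$ of depth $t-1$. It applies $i$ and continues with $T_o$ on output $o$. Let $T(q)$ be its probability of ending in $1$ from $q$, and put
\[
\langle q,i,o,T\rangle=\cM(q,i)(o)\cdot T(q\cdot io),
\]
which is $0$ if the successor does not exist. For $q\in S$, this is the probability of an event that we can sample. Let $D_t(q,q')$ be the maximum of $|T(q)-T(q')|$ over tests of depth $t$. It equals the largest total variation distance under a scheduler of size $t$, and it is non-decreasing in $t$.

We build sets $W_t$ of tests of depth $t$, starting with $W_0=\{0,1\}$. For all $s,s'\in S$, $i\in\In$ and $w\in\{0,\eta,2\eta,\dots,1\}$, the set $W_t$ contains one test $(i,(T_o)_o)$. Here $T_o$ is a test $T\in W_{t-1}$ that maximises the estimate of
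\begin{equation}\label{eq:term}
w\,\langle s,i,o,T\rangle-(1-w)\,\langle s',i,o,T\rangle .
\end{equation}
Thus $|W_t|\le|S|^2|\In|(1+1/\eta)$, and tests are stored with pointers to their subtests. Let $\|q-q'\|=\max_{T\in W_k}|T(q)-T(q')|$ and $\xi=(2|\Out|+4)\eta$.

\begin{lemma}\label{lem:char}
For all states, $D_k(q,q')\le\|q-q'\|+2k\xi$.
\end{lemma}
\begin{proof}
Put $A(T;q,q',w)=wT(q)-(1-w)T(q')$. We show by induction on $t$ that, for all $q,q'$ and $w\in[0,1]$, some test in $W_t$ is within $t\xi$ of the maximum of $A$ over all tests of depth $t$. For $t=0$, the set $W_0$ contains all tests.

Let $t>0$, and first let $w$ be a multiple of $\eta$. Choose $s,s'\in S$ that reach $q,q'$, and let $i$ be the first input of an optimal test. For tests starting with $i$, the value of $A$ is the sum over $o$ of the terms \eqref{eq:term} with $T=T_o$. Let
\[
a_o=w\,\cM(q,i)(o),\qquad m_o=a_o+(1-w)\,\cM(q',i)(o),
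\]
so that $\sum_om_o=1$. The term for $o$ vanishes if $m_o=0$. Otherwise it equals $m_o\,A(T;\,q\cdot io,\,q'\cdot io,\,a_o/m_o)$. If a successor does not exist, its coefficient is zero and any state can take its place. By induction, restricting $T$ to $W_{t-1}$ loses at most $m_o(t-1)\xi$. Maximising estimates loses at most another $2\eta$. The total loss is at most $(t-1)\xi+2|\Out|\eta$. For arbitrary $w$, rounding to a multiple of $\eta$ loses at most $4\eta$ more, as $A$ is $2$-Lipschitz in $w$. This completes the induction.

Tests are closed under complement, so the maximum of $A$ for $t=k$ and $w=1/2$ is $D_k(q,q')/2$. The lemma follows. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:plain}]
Estimate the vector $(T(s))_{T\in W_k}$ for each $s\in S$. Starting with the empty trace, choose a maximal set $R\subseteq S$ whose estimated vectors are more than $2\eta$ apart in the maximum norm. Its elements reach different states. They are the states of $\cH$, and the empty trace is initial.

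For $r\in R$ and $i\in\In$, let $\cH(r,i)$ estimate $\cM(r,i)$ to within $\eta$ in total variation. Outputs with an estimate below $2\eta$ get an arbitrary successor. Their total true probability is at most $3\eta|\Out|$. Every other output $o$ has true probability at least $\eta$, so we can replay $r\cdot io$ and estimate its vector to within $\eta$. Its successor in $\cH$ is an $r'\in R$ with the nearest estimated vector. Some $s\in S$ reaches the same state as $r\cdot io$, and $R$ is maximal, so the estimated distance is at most $4\eta$. Hence $\|r\cdot io-r'\|\le6\eta$, and Lemma~\ref{lem:char} gives $D_k(r\cdot io,r')\le6\eta+2k\xi$.

Let $u_t$ be the largest difference between the acceptance probabilities in $\cM$ and $\cH$, over all tests of depth $t$ and all starting points $r\in R$. Then $u_0=0$. Expanding the first step and using $D_{t-1}\le D_k$, we get for $t\le k$
\[
u_t\le\eta+3\eta|\Out|+(6\eta+2k\xi)+u_{t-1}\le22k|\Out|\eta+u_{t-1}.
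\]
Therefore $\dlin_k(\cM,\cH)\le u_k\le22k^2|\Out|\eta\le\varepsilon$. \qed
\end{proof}

\section{Limits of Learning by Testing}\label{sec:limits}

\subsection{The Bisimilarity Distance}

Theorem~\ref{thm:omega}(b) has no analogue for general MDPs. The following construction nests Shamir's secret sharing scheme~\cite{Sha79}.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $h\ge1$ and $m\ge2$, and let $v>m$ be prime. There are MDPs $\cM_0,\cM_1$ with one input, $v+1$ outputs and $O(hv^m)$ states such that $d_k(\cM_0,\cM_1)=0$ for all $k<m^h$, while
\[
\dbis_\lambda(\cM_0,\cM_1)\ge\lambda^{2h+1}\Bigl(1-\frac{m-1}{v-1}\Bigr)^h .
\]
Consequently, for no fixed $\lambda\in(0,1]$ can all MDPs be learned from \textbf{reset} and \textbf{step} to within $\varepsilon$ in $\dbis_\lambda$, with probability $2/3$, using a number of steps polynomial in $n$, the alphabet sizes and $1/\varepsilon$.
\end{theorem}
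\begin{proof}
There are states $q_{j,a}$ for $0\le j\le h$ and $a\in\mathbb F_v$. There are also states $q'_{j,g}$ for $1\le j\le h$ and polynomials $g$ over $\mathbb F_v$ of degree less than $m$. The transitions are as follows.
\begin{itemize}
\item $q_{0,a}$ outputs $a$ and stays in place.
\item For $j\ge1$, $q_{j,a}$ outputs $\#$ and moves to $q'_{j,g}$, with $g$ uniform subject to $g(0)=a$.
\item $q'_{j,g}$ outputs a uniform $u\in\mathbb F_v\setminus\{0\}$ and moves to $q_{j-1,g(u)}$.
\end{itemize}
The MDP $\cM_a$ starts in $q_{h,a}$.

Let $\Delta_j$ be the least distance between $q_{j,a}$ and $q_{j,a'}$ for $a\ne a'$, so $\Delta_0=\lambda$. For $j\ge1$, such states move to different polynomials $g\ne g'$, which agree on at most $m-1$ points. In any coupling of the next step, the cost is at least $\Delta_{j-1}$ whenever the output $u$ of the first state has $g(u)\ne g'(u)$. Hence $\Delta_j\ge\lambda^2(1-\frac{m-1}{v-1})\Delta_{j-1}$, which gives the bound on the distance.

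Next, fix a rooted tree of steps with fewer than $m^j$ edges, and execute it from $q_{j,a}$. We claim that the joint distribution of its outputs does not depend on $a$. For $j=0$, there are no edges. For $j\ge1$, the branches at the root are independent, so consider one branch, with polynomial $g$. Condition on the outputs $u$ of all steps taken from its state $q'_{j,g}$, which are independent of $g$. By induction, a subtree with fewer than $m^{j-1}$ edges below such a step has an output distribution that does not depend on $g(u)$. At most $m-1$ subtrees are larger. So the outputs depend on $g$ only through its values at $m-1$ or fewer non-zero points. By interpolation, the joint distribution of these values does not depend on $g(0)$. This proves the claim.

For an adaptive strategy, the probability of an output word equals its probability on the fixed tree that the strategy builds along that word. Hence $d_k(\cM_0,\cM_1)=0$ for $k<m^h$. A learner that makes fewer than $m^h$ steps thus has the same output distribution on both MDPs.

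Finally, let $C\ge1$ be a proposed degree for the polynomial. Fix $m>(2/\lambda^2)^C$ and a prime $v\ge2m$, and put $\varepsilon=\frac\lambda3(\lambda^2/2)^h$. No hypothesis is within $\varepsilon$ of both MDPs, so $m^h$ steps are needed. As $n=O(h)$, this exceeds any fixed multiple of $(n/\varepsilon)^C$ for large $h$. \qed
\end{proof}
For $\lambda=1$, $m=2$ and $2h<v\le4h$, the distance is at least $1/2$. Constant accuracy then requires $2^{\Omega(n^{1/3})}$ steps.

\subsection{Discussion \& Limitations}

Both resources in Theorem~\ref{thm:main} are needed. Without a teacher, a guarantee for all schedulers takes exponentially many steps, since a single input word may unlock a new output. Without copies, part (b) for deterministic MDPs with one input would already give an efficient learner for noisy parities~\cite{KMR94}. Those MDPs have exponentially unlikely access traces, in agreement with Theorem~\ref{thm:plain}.

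Copies must have fresh randomness, and they are not available for physical devices. For hidden state, our guarantee covers tests of bounded size and schedulers that see outputs rather than states. The exponents in our bounds are large, and we have not implemented the algorithms.

\section{Related Work}\label{sec:related}

The closest work in verification is that of Tappler et al.~\cite{TAB19} and the passive method of Mao et al.~\cite{MCJ16}. Both learn deterministic MDPs in the limit. Komuravelli et al.~\cite{KPC12} learn probabilistic transition systems up to simulation equivalence from stochastic trees that carry explicit probabilities. Larsen and Skou~\cite{LS91} use copies to test whether given processes differ, whereas we use them to construct a process. Daca et al.~\cite{DHKP16} study which distances between black-box Markov chains can be estimated from runs.

PAC bounds for deterministic probabilistic automata~\cite{CT04,PG07} and for regular decision processes~\cite{RD21} depend on a distinguishability parameter. Murjani and Patel~\cite{MP26} give a recent account of this assumption. Theorem~\ref{thm:plain} replaces it by a condition on access traces, and neither condition implies the other. Spectral methods for HMMs need rank and conditioning assumptions~\cite{MR05,HKZ12}.

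Kakade et al.~\cite{KKMZ23} introduced the learning of HMMs from conditional samples. Liu and Moitra~\cite{LM25} gave a polynomial-time algorithm for all low-rank distributions in that model, and Golowich et al.~\cite{GLS25} treat low logit rank with logit queries. These learners have no inputs, and their hypotheses need not be HMMs. For deterministic targets, conditional samples implement our operations. For hidden state, the two forms of access differ: a conditional sample redraws the hidden state, while a copy keeps it. Theorem~\ref{thm:main} therefore does not subsume~\cite{LM25}.

In reinforcement learning, Kearns et al.~\cite{KMN99} use saved hidden states to evaluate policies. Lee et al.~\cite{LADZ23} assume that hidden states are revealed after each episode. Guo et al.~\cite{GCW23} draw repeated observations from each visited state and assume that the emission distributions are separated.

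Several of our tools are borrowed. Discrimination trees are due to Kearns and Vazirani~\cite{KV94}, and Lemma~\ref{lem:hyb} is a probabilistic form of the counterexample decomposition of Rivest and Schapire~\cite{RS93}. Random thresholds appear in work on reproducible learning~\cite{ILPS22}. Liu and Moitra also use relative entropy to stop errors from compounding, in their case through projections. Theorem~\ref{thm:plain} combines Angluin's idea of learning from a set of access strings~\cite{Ang81} with policy search by dynamic programming~\cite{BKNS03}. The perturbation argument in Theorem~\ref{thm:omega}(a) is that of Solan~\cite{Sol03} and Chatterjee~\cite{Cha12}. The main new step is Lemma~\ref{lem:kl}, which derives an efficient distinguishing experiment from a purely statistical counterexample.

\section{Conclusion}\label{sec:concl}

When states can be saved and resumed, every finite MDP can be learned in polynomial time, with no more states and no more equivalence queries than the target has states. The testing distance supports this guarantee, while the bisimilarity distance does not. For deterministic MDPs, the relative distance supports a polynomial PAC bound that extends to unbounded $\omega$-regular properties, and likely access traces make both copies and the teacher unnecessary for bounded properties. These results answer the question about PAC learning raised in~\cite{TAB19} for the stated forms of access.

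The optimal number of steps remains open. It would also be useful to know how few handles a learner must keep at one time, since snapshots of real systems can be large.

\end{document}
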